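# Optimal rates of estimation under every compact group action

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating an arbitrary vector from $n$ copies, each transformed by an unknown element of a known compact group of orthogonal matrices and corrupted by Gaussian noise of known level $\sigma$. Up to constants depending on the group, the rate is $\sigma n^{-1/(2\kappa)}$, where $\kappa$ is the Łojasiewicz exponent of the moment tensors. This rational number lies between the number of moments needed to identify all orbits and the degree needed to generate all invariants. It equals the former for abelian groups, but not in general: we construct finite groups for which the difference is arbitrarily large and $\kappa$ has any prescribed rational fractional part. The maximum likelihood estimator attains the rate. It is also optimal at each individual signal and noise level, up to constant factors in the risk and the sample size. For classes of signals of norm at most $\sigma$, this last statement extends to models with a tomographic projection.

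## 1. Introduction

Many imaging experiments produce a large number of noisy views of one object, each in an unknown pose. Bandeira, Rigollet and Weed [BRW17] proposed to treat such data as a Gaussian mixture constrained by a group, and asked for the optimal rates of estimation. They found these rates for the circle group, for signals whose nonzero Fourier coefficients are bounded away from zero. This paper finds them for all compact groups, with no assumption on the signal.

### 1.1 Algebraically structured models

Let $\mathcal G\subset \mathrm O(L)$ be a known compact group. We observe
$$Y_i=G_i\theta+\sigma\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the $G_i$ are Haar distributed, the $\xi_i$ are standard Gaussian, all are independent, and $\sigma$ is known. The loss is $\rho(\theta,\phi)=\min_{g\in\mathcal G}\|\theta-g\phi\|$.

The circle group acting on Fourier coefficients gives the phase shift model of multi-reference alignment. The group $\mathrm{SO}(3)$ acting on band-limited volumes gives its three-dimensional analogue. Models of cryo-electron microscopy (cryo-EM) also involve a known linear map $\Pi$:
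$$Y_i=\Pi G_i\theta+\sigma\xi_i. \tag{1.2}$$
We work with (1.1) unless stated otherwise.

### 1.2 Prior work: Counting moments

The guiding principle of the subject is that signals first distinguished by their $j$th moments require about $\sigma^{2j}$ samples when $\sigma$ is large [BRW17, APS18, BBK+23]; see also [BBE26]. This principle concerns a fixed accuracy. It does not say how fast the worst-case error decays with $n$.

Results on that question need further hypotheses. In [BRW17, Theorem 4], a quadratic lower bound on the Kullback–Leibler divergence gives the maximum likelihood estimator (MLE) a risk of order at most
$$\frac{\sigma^j}{\sqrt n}+\frac{\sigma^{6j-5}\log n}{n}.$$
The authors conjecture that the second term comes from their method of proof, and they ask what happens without their assumption on Fourier coefficients. The Fisher information and the likelihood landscape at generic signals are studied in [FSWW23, FLS+24], and high-dimensional rates for the circle in [DFZ24]. For finite groups, Brunel [Bru19] obtained pointwise rates $n^{-1/2}$ and $n^{-1/4}$ at a fixed signal and noise level. As with ordinary mixtures [HK18], uniform rates can be much slower. We know of no earlier determination of them for general groups.

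### 1.3 The orbit space approach

The hardest signals are those close to a more symmetric signal, and such near-symmetries can occur at several scales at once. We show that only the symmetries that the noise fails to resolve matter. Near any signal, the divergence is comparable to a squared Euclidean distance between finitely many moments of the corresponding subgroup, with uniform constants. This controls the MLE at every noise level and turns the minimax problem into a question in real algebraic geometry.

Two earlier ideas are used. Doss, Wu, Yang and Zhou [DWYZ23] bounded the local entropy of finite mixtures with bounded means through their moments. Induction over slice representations, with control of the degrees of invariants, was used to lift curves from orbit spaces in [KLMR06, PR16].

### 1.4 Organization of the paper

Section 2 states the results, and Section 3 analyzes the MLE. Sections 4 and 5 contain the minimax upper and lower bounds, including the groups with fractional exponents. The divergence is studied in Appendix A, using geometric lemmas from Appendix B.

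### 1.5 Notation

Let $f_\theta$ be the density of $Y_1$ and $\mathsf g$ the standard Gaussian density. We write $D(\theta\|\phi)$ for the Kullback–Leibler divergence and $d(\theta,\phi)=\|\sqrt{f_\theta}-\sqrt{f_\phi}\|_2$ for the Hellinger distance. Recall that $d^2\le D$, and that $D\le\rho^2/(2\sigma^2)$ by data processing. A *bracket* is a set $\{f: \underline f\le f\le \overline f\}$ with $\underline f\ge0$, and its *size* is $\|\overline f^{1/2}-\underline f^{1/2}\|_2$.

The moment tensors and their differences are
$$T_m(\theta)=\mathbb E(G\theta)^{\otimes m},\qquad \Delta_m=T_m(\theta)-T_m(\phi).$$
The entries of $T_m$ span the homogeneous invariant polynomials of degree $m$. Constants $c,C$, and those implicit in $\asymp$, may depend on $\mathcal G$ and may change between occurrences.

## 2. Main results

Two classical integers are attached to the group. The *separating degree* $k\ge1$ is the least integer such that $\Delta_1=\dots=\Delta_k=0$ implies $\rho(\theta,\phi)=0$. The *Noether number* $\beta$ is the least integer such that the invariants of degree at most $\beta$ generate all polynomial invariants. The invariant ring is finitely generated and separates orbits, so $k\le\beta<\infty$.

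Set
$$\delta(\theta,\phi)=\Big(\sum_{m\le\beta}\|\Delta_m\|^2\Big)^{1/2}.$$
Every invariant polynomial is Lipschitz with respect to $\delta$ on bounded sets. For $0<t\le1$, let
$$\mu(t)=\min\{\delta(\theta,\phi):\ \|\theta\|,\|\phi\|\le1,\ \rho(\theta,\phi)\ge t\}.$$
Compact matrix groups are real algebraic, so $\mu$ is a positive semialgebraic function. Its Puiseux expansion [BCR98] gives a rational number $\kappa$ such that
$$\mu(t)\asymp t^\kappa. \tag{2.1}$$
Equivalently, $\kappa$ is the least exponent for which $\rho^\kappa\le C\delta$ on the unit ball. By homogeneity, any ball centered at the origin gives the same exponent.

For a closed set $\mathcal T\subset\mathbb R^L$, let $\tilde\theta_n$ be a measurable maximizer of the likelihood over $\mathcal T$. Given a continuous pseudometric $\ell$, we compare it with the local benchmark of [CL15]:
$$\mathcal R_n(\theta)=\sup_{\phi\in\mathcal T}\ \inf_{\hat\theta_n}\ \max_{\zeta\in\{\theta,\phi\}}\mathbb E_\zeta\,\ell(\hat\theta_n,\zeta).$$
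The estimator in this benchmark is told that the signal is one of two given vectors.

**Theorem 1.** *There is $c>0$, depending only on $\mathcal G$, such that for all closed $\mathcal T$, $\theta\in\mathcal T$, $\sigma>0$ and $n\ge1$,*
$$\mathbb E_\theta\exp\big(c\,n\,D(\theta\|\tilde\theta_n)\big)\le2. \tag{2.2}$$
*Consequently, for every $\ell$ and every positive integer $n'\le cn$,*
$$\mathbb E_\theta\,\ell(\tilde\theta_n,\theta)\le8\,\mathcal R_{n'}(\theta).$$
*Both statements hold in model (1.2) if $\mathcal T\subset\{\|\theta\|\le\sigma\}$, with $c$ depending also on $\Pi$.*

In particular, if $D\ge c\sigma^{-2j}\rho^2$ on $\mathcal T$, then the risk of the MLE is at most $C\sigma^j/\sqrt n$ for every $n$. This removes the second term from [BRW17, Theorem 4].

**Theorem 2.** *For every compact $\mathcal G$, we have $k\le\kappa\le\beta$. For all $n\ge1$ and $0<\sigma\le R\le\infty$,*
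$$\inf_{\hat\theta_n}\sup_{\|\theta\|\le R}\mathbb E_\theta\,\rho(\hat\theta_n,\theta)\asymp\sigma n^{-1/(2\kappa)},$$
*and the unconstrained MLE attains this rate. If $\kappa=k$, the minimax risk is of order $\min\{R,\sigma n^{-1/(2k)}\}$ for every $R>0$.*

In many classical models $k=\beta$, so the exponent is explicit. It is $L$ for cyclic shifts of $L$ coordinates, the number of points for unlabeled point clouds, and the largest basic degree for a finite reflection group. For every finite group, Noether's bound gives $\kappa\le|\mathcal G|$. For abelian groups the exponent is explicit even when $k<\beta$.

**Theorem 3.** *If $\mathcal G$ is abelian, then $\kappa=k$.*

The phase shift model with band limit $s\ge2$ has $k=2s-1$ [KI93, BRW17]. If the assumption on Fourier coefficients is dropped from the class in [BRW17], the minimax rate therefore becomes
$$\min\{1,\ \sigma n^{-1/(4s-2)}\}.$$
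Their normalization $\|\theta\|\asymp1$ does not affect the lower bound, since a fixed constant signal can be added to both hypotheses.

These examples suggest that counting moments always gives the exponent. This is false.

**Theorem 4.** *For every prime $p\ge11$ and integer $r\ge1$, there is a finite solvable group of orthogonal matrices with*
$$\kappa=k+r\Big(2-\frac2{p-1}\Big).$$
*Thus $\kappa-k$ is unbounded, and the possible fractional parts of $\kappa$ are exactly the rational numbers in $[0,1)$.*

Finally, the rate near a given signal $v$ is governed by its symmetries. The stabilizer $\mathcal H$ of $v$ acts on the normal space $N_v$ to the orbit at $v$. This action is the *slice representation*. Denote its three exponents by $k_v,\kappa_v,\beta_v$.

**Theorem 5.** *Fix $v$, $\sigma$ and a sufficiently small $R>0$. With constants depending also on these,*
$$\inf_{\hat\theta_n}\sup_{\|\theta-v\|\le R}\mathbb E_\theta\,\rho(\hat\theta_n,\theta)\asymp n^{-1/(2\kappa_v)}.$$

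For example, let $\mathrm{SO}(3)$ act, without projection, on a space containing at least two copies of $\mathbb R^3$, as it does on volumes with two or more shells. Then the local rates are as follows, whatever the band limit.

| Stabilizer of $v$ | Local minimax rate |
|---|---|
| cyclic of order $p$ | $n^{-1/(2p)}$ |
| dihedral of order $2p$, $p\ge2$ | $n^{-1/(2p+2)}$ |
| tetrahedral | $n^{-1/12}$ |
| octahedral | $n^{-1/18}$ |
| icosahedral | between $n^{-1/30}$ and $n^{-1/60}$ |

Indeed, the tangent space to the orbit uses one copy of $\mathbb R^3$, so $N_v$ contains another. This gives $k_v\ge p$ in the cyclic case. The other groups are the rotation subgroups of reflection groups with $p+1$, $6$, $9$ and $15$ mirrors. Below these degrees, their invariants on $\mathbb R^3$ cannot distinguish mirror images. In the other direction, the Noether numbers of the five groups are at most $p$, $p+1$, $6$, $9$ and $30$ in every representation [Sch91, CDS18]. The last bound follows from Schmid's inequality $\beta(A_5)\le5\beta(A_4)$.

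Our constants are not explicit in the group, so the results do not address growing dimension. We also make no claim about computation.

## 3. Maximum likelihood estimation

After dividing the data by $\sigma$, we may assume $\sigma=1$. The following proposition is proved in Appendix A. Its constant is uniform over all of $\mathbb R^L$, which is what covers all noise levels.

**Proposition 6.** *For every $R$ there is $A$ such that, for every $\theta\in\mathbb R^L$:*

*(a) If $\rho(\theta,\phi)\le R$, then $A^{-1}\rho(\theta,\phi)^{2\kappa}\le D(\theta\|\phi)\le A\,d(\theta,\phi)^2$.*

*(b) For $0<\varepsilon\le\eta$, the set $\{f_\phi:\rho(\theta,\phi)\le R,\ d(\theta,\phi)\le\eta\}$ is covered by at most $(A\eta/\varepsilon)^A$ brackets of size at most $\varepsilon$.*

Distant parameters are handled by a pointwise inequality.

**Lemma 7.** *For all $\theta,\phi,y$,*
$$\log\frac{f_\theta(y)}{f_\phi(y)}\ge\tfrac18\rho(\theta,\phi)^2-2\rho(y,\theta)^2-C.$$

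*Proof.* Write $f_\zeta(y)=\mathbb E\,\mathsf g(Gy-\zeta)$ and $\omega=\mathbb P(\|Gy-y\|\le1)>0$. Under the law of $Gy$, every unit ball centered on the orbit has mass $\omega$. Hence
$$f_\theta(y)\ge c\,\omega\,e^{-(1+\rho(y,\theta))^2/2}.$$
Every set of diameter at most one has mass at most $\omega$. Summing over a tiling by cubes of diameter one gives $\mathbb E e^{-\|Gy-\phi\|^2/4}\le C\omega$, so
$$f_\phi(y)\le C\omega\,e^{-\rho(y,\phi)^2/4}.$$
Divide, and use $\rho(y,\phi)^2\ge\frac12\rho(\theta,\phi)^2-\rho(y,\theta)^2$. ∎

*Proof of Theorem 1.* The likelihood vanishes at infinity, so a maximizer exists. Let $S=n^{-1}\sum_i\|\xi_i\|^2$. Since $\rho(Y_i,\theta)\le\|\xi_i\|$, Lemma 7 gives
$$\rho(\tilde\theta_n,\theta)^2\le16S+C.$$

On $\{S>4L\}$ we therefore have $D(\theta\|\tilde\theta_n)\le CS$. For small $c$, this event contributes to (2.2) at most
$$\mathbb E\big[e^{nS/8}\mathbf 1_{S>4L}\big]\le e^{-nL/2}\,\mathbb Ee^{nS/4}=(2/e)^{nL/2}\le1.$$

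On $\{S\le4L\}$, the MLE also maximizes the likelihood over $\{\phi\in\mathcal T:\rho(\theta,\phi)\le R\}$, where $R$ depends only on $L$. We use the following case of [vdG00, Theorem 7.4 and Lemma 4.2]. If the Hellinger balls around the true density satisfy the covering bound in Proposition 6(b), then the MLE over the class satisfies $\mathbb P(nd^2>x)\le Ce^{-x/C}$, with $C$ depending only on $A$.

By Proposition 6(a), the left side of (2.2) is thus bounded by a constant when $c$ is small. Decreasing $c$ further and applying Jensen's inequality makes the constant $2$. In model (1.2), the class is bounded, and Lemma A.1 directly supplies both the covering bound and the inequality $D\le Cd^2$.

For the second statement, the triangle inequality and [Tsy09, Lemma 2.6] show that any estimator satisfies
$$\max_{\zeta\in\{\theta,\phi\}}\mathbb E_\zeta\,\ell(\hat\theta_n,\zeta)\ge\frac{\ell(\theta,\phi)}2\int f_\theta^{\otimes n}\wedge f_\phi^{\otimes n}\ge\frac{\ell(\theta,\phi)}4e^{-nD(\theta\|\phi)}. \tag{3.1}$$
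Hence $\ell(\theta,\phi)\le4\mathcal R_{n'}(\theta)e^{n'D(\theta\|\phi)}$ for all $\phi\in\mathcal T$. Substitute $\phi=\tilde\theta_n$ and apply (2.2). ∎

## 4. Minimax upper bounds

We will argue by induction over closed subgroups acting on invariant subspaces. This is legitimate because a proper closed subgroup has smaller dimension or fewer components. These actions need not be faithful.

### 4.1 General groups

**Proposition 8.** *On the unit ball, $\rho^\beta\le C\delta$. That is, $\kappa\le\beta$.*

*Proof.* The component of $\theta-\phi$ fixed by $\mathcal G$ is $\Delta_1$, and it contributes $\|\Delta_1\|^2$ to $\rho^2$. Passing to the orthogonal complement, we may assume that there is no nonzero fixed vector.

Since $\delta(t\theta,t\phi)\ge t^\beta\delta(\theta,\phi)$ for $t\le1$, it suffices to consider pairs with $\max(\|\theta\|,\|\phi\|)=1$. Suppose $\delta/\rho^\beta\to0$ along a sequence of such pairs. Then $\delta\to0$. After applying group elements and extracting a subsequence, both signals converge to the same unit vector $v$.

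By Lemma B.1, we may place both signals in $v+N_v$, where $\rho$ and $\delta$ are comparable to their counterparts for the slice. The stabilizer of $v$ is a proper subgroup, so induction gives $\kappa_v\le\beta_v\le\beta$. This is a contradiction. ∎

*Upper bounds in Theorems 2 and 5.* Take $\sigma=1$. Integrating Lemma 7 gives $D\ge\rho^2/8-C$. Together with Proposition 6(a), this yields
$$D(\theta\|\phi)\ge c\min\{\rho^{2\kappa},\rho^2\}\qquad\text{for all }\theta,\phi.$$
Here $\kappa\ge1$, since taking $\phi=0$ shows $\mu(t)\le Ct$. Theorem 1 gives $\mathbb E D(\theta\|\tilde\theta_n)\le C/n$, so Jensen's inequality gives $\mathbb E\rho\le Cn^{-1/(2\kappa)}$. Rescaling restores $\sigma$. The zero estimator gives the alternative bound $R$.

In the setting of Theorem 5, Lemmas A.1 and B.1 give $D\asymp\delta^2\ge c\rho^{2\kappa_v}$. Apply Theorem 1 with $\mathcal T$ equal to the ball around $v$. ∎

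### 4.2 Proof of Theorem 3

We prove $\kappa\le k$; the reverse inequality is in Section 5.1. If $k=1$ the action is trivial, so assume $k\ge2$.

Decompose $\mathbb R^L$ into invariant real and complex lines. Then $\mathcal G\subset\prod_jU_j$, where each $U_j$ is $\{\pm1\}$ or the unit circle. The invariants are spanned by invariant monomials in the coordinates and their conjugates.

Let $\theta,\phi$ lie in the unit ball, and put $\eta=\delta(\theta,\phi)^{1/k}$. The invariants $|z_j|^2$ give
$$\big||\theta_j|-|\phi_j|\big|\le C_1\eta.$$
Order the coordinates so that $|\theta_1|\ge|\theta_2|\ge\cdots$. Let $J$ be the number with $|\theta_j|>2C_1\eta$, and for $j\le J$ let $w_j\in U_j$ be the phase of $\phi_j/\theta_j$. It suffices to move $\phi$ within its orbit so that
$$|w_j-1|\le C\eta/|\theta_j|\qquad(j\le J), \tag{4.1}$$
because then $\|\theta-\phi\|\le C\eta$.

We twice use the fact that a homomorphism $F$ of compact Lie groups satisfies
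$$\operatorname{dist}(x,\ker F)\le C\operatorname{dist}(F(x),1).$$
This holds because $F$ embeds the quotient by its kernel.

Fix $i\le J$, and consider the invariant monomials $M$ of degree at most $k$ in the first $i$ coordinates. As characters of $U_1\times\dots\times U_i$, their common kernel is the projection of $\mathcal G$. To see this, apply the definition of $k$ to $(1,\dots,1,0,\dots,0)$ and $(z_1,\dots,z_i,0,\dots,0)$; compare [Dom17]. Each such monomial satisfies
$$|M(w)-1|\le\frac{2|M(\theta)-M(\phi)|}{|M(\theta)|}\le\frac{C\eta^k}{|\theta_i|^k}\le\frac{C\eta}{|\theta_i|}.$$
Therefore some $g\in\mathcal G$ has $|g_j-w_j|\le C\eta/|\theta_i|$ for all $j\le i$.

Suppose (4.1) already holds for $j<i$. Then $|g_j-1|\le C\eta/|\theta_i|$ for $j<i$. So $g$ is within $C\eta/|\theta_i|$ of an element $g'\in\mathcal G$ acting trivially on the first $i-1$ coordinates. Replacing $\phi$ by $g'^{-1}\phi$ establishes (4.1) for $j=i$ and preserves it for $j<i$. There are finitely many orderings and steps, so the constants are uniform. ∎

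## 5. Minimax lower bounds

### 5.1 Moment matching

Choose $\theta_0,\phi_0$ in distinct orbits in the unit ball, with $\Delta_m=0$ for $m<k$. Then $\delta(t\theta_0,t\phi_0)\le Ct^k$ for $t\le1$, which proves $\kappa\ge k$.

*Lower bounds in Theorems 2 and 5.* Take $t=\min\{R,\sigma n^{-1/(2k)}\}$. Lemma A.1 gives $D(t\theta_0\|t\phi_0)\le C/n$, so (3.1) bounds the minimax risk below by $ct$.

If $R\ge\sigma$, take instead a pair attaining $\mu(n^{-1/(2\kappa)})$ and multiply it by $\sigma$. Its distance is at least $\sigma n^{-1/(2\kappa)}$, and its divergence is at most $C/n$ by (2.1) and Lemma A.1. Now (3.1) completes the proof of Theorem 2.

For Theorem 5, take the corresponding pair $u,u'$ for the slice representation, and use $v+Ru$ and $v+Ru'$. Lemma B.1 transfers both estimates. ∎

### 5.2 Proof of Theorem 4

Exact moment matching can only produce the exponent $k$. To exceed it, we arrange for one informative invariant to vanish by cancellation where the others are unusually small.

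**The building block.** Put $q=(p-1)/2$ and $e=p+5-1/q$. View $W=\mathbb C^{p+2}$ as a real space, with coordinates in three classes:
$$(a,b),\qquad(a',b'),\qquad(z_1,\dots,z_{p-2}).$$
For $j\in\mathbb Z/p$, define
$$\lambda_j=\big(2(1-j),\ q(1-j),\ 2(1+j),\ q(1+j),\ j,\dots,j\big)\pmod p.$$
Let $M_j$ be the monomial whose exponents are the representatives of $\lambda_j$ in $[-q,q]$, where a negative exponent denotes a power of the conjugate. In particular,
$$M_0=(aa')^2(bb')^q,\qquad M_1=a'^4\,\overline{b'}\prod_iz_i,\qquad M_{-1}=a^4\,\bar b\prod_i\bar z_i.$$
These three monomials have degree $p+3$.

Let $U_p$ be the group of $p$th roots of unity, and let
$$\mathcal A=\{g\in U_p^{p+2}:M_1(g)=M_0(g)\}$$
act diagonally. Let $\iota$ exchange $(a,b)$ with $(a',b')$ and conjugate every $z_i$. Since $M_j\circ\iota=M_{-j}$ and $\lambda_j$ is affine in $j$, the map $\iota$ normalizes $\mathcal A$. Set $\mathcal K=\mathcal A\rtimes\langle\iota\rangle$. The equation $M_0(gw)=\chi(g)M_0(w)$ defines a character $\chi:\mathcal K\to U_p$.

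Call a polynomial $F$ a *$\chi$-semi-invariant* if $F\circ g=\chi(g)F$ for all $g\in\mathcal K$. Every monomial in such a polynomial has net exponent vector congruent to some $\lambda_j$, and the coefficients of $M_1$ and $M_{-1}$ agree. Three examples are
$$F_0=M_0,\qquad F_1=M_1+M_{-1},\qquad F_2=(|a|^2-|a'|^2)(M_1-M_{-1}).$$

Take the smallest modulus in each of the three classes, and let $\tau(w)$ be the median of these three numbers. For small $t>0$, let $w_t$ have
$$a=t^{1-1/(2q)},\qquad b=-t^{1+2/q},$$
and all other coordinates equal to $t$.

**Lemma 9.**

*(a) For every $w$ and $\omega\in U_p$, some $g\in\mathcal K$ has $\chi(g)=\omega$ and $\|gw-w\|\le3\tau(w)$.*

*(b) If $\tau(w)>0$, then $F_0(w)\ne0$ or $F_1(w)\ne0$. On the unit ball, $\max_i|F_i(w)|\ge c\,\tau(w)^e$.*

*(c) Every monomial of a $\chi$-semi-invariant $F$ has degree at least $p+3$, and $F(w_t)=O(t^e)$.*

*(d) If $\chi(g)\ne1$, then $\|gw_t-w_t\|\ge ct$.*

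*Proof.* (a) Choose two coordinates of modulus at most $\tau(w)$, from different classes. Their exponents in $\lambda_j$ are nonzero multiples of two of the functions $1-j$, $1+j$, $j$. Any two of these span the affine functions on $\mathbb Z/p$. Hence some $g\in U_p^{p+2}$, acting only on those two coordinates, has $M_j(g)=\omega$ for all $j$.

(b) Put $t=\tau(w)>0$. If all coordinates in the first two classes have modulus at least $t$, then $|F_0|\ge t^{p+3}$. Otherwise, after applying $\iota$ if necessary, this holds for the last two classes, and $|M_1|\ge t^{p+3}$.

We are done if $|F_1|\ge|M_1|/2$. If not, then $|M_{-1}|\ge|M_1|/2$, that is, $|a|^4|b|\ge|a'|^4|b'|/2$. It follows that
$$|F_0|\ge c\,t^{p+3}\big(|a'|/|a|\big)^{4q-2}>0.$$
This suffices when $|a|\le2|a'|$. When $|a|>2|a'|$, we have $|F_2|\ge c|a|^2t^{p+3}$, and so
$$|F_0|\,|F_2|^{2q-1}\ge c\,t^{2q(p+3)+4q-2}=c\,t^{2qe}.$$

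(c) A monomial with exponents congruent to $\lambda_j$ has degree at least that of $M_j$ in every coordinate. There are three cases.

- For $j\notin\{0,\pm1\}$, its degree in the $z_i$ is at least $2(p-2)\ge p+5$.
- For $j=0$, its modulus at $w_t$ is at most $|M_0(w_t)|=t^e$.
- For $j=\pm1$, it is either $M_j$ or has at least two more factors, since $p-4\ge6$.

Each factor is at most $t^{1-1/(2q)}$ in modulus, and $M_{\pm1}(w_t)=\pm t^{p+3}$. Thus the contributions of $M_1$ and $M_{-1}$ cancel, and every other monomial is $O(t^e)$.

(d) An element outside $\mathcal A$ changes the modulus of the first coordinate from $t^{1-1/(2q)}$ to $t$. An element of $\mathcal A$ with $\chi(g)=M_1(g)\ne1$ acts nontrivially on a coordinate of $M_1$, and all of these equal $t$. ∎

**The group.** Fix an integer $\nu\ge(p+5)\max(r,|\mathcal K|)$. Let $\widehat{\mathcal G}=\mathcal K^r\times U_p^\nu$ act factorwise on $W^r\times\mathbb C^\nu$, whose points we write as $(w_1,\dots,w_r,y)$. By Noether's bound for each factor, its Noether number is at most $|\mathcal K|$. Define
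$$\hat\chi(g_1,\dots,g_r,\omega_1,\dots,\omega_\nu)=\prod_i\chi(g_i)\prod_j\omega_j,\qquad \mathcal G=\ker\hat\chi.$$
This group is finite and solvable. We show that
$$k=k_0:=\nu+r(p+3),\qquad\kappa=\kappa_0:=\nu+re.$$

*Lower bounds.* Let $\theta_t=(w_t,\dots,w_t,t,\dots,t)$, and obtain $\phi_t$ by multiplying its last coordinate by $e^{2\pi i/p}$. Lemma 9(d) gives $\rho(\theta_t,\phi_t)\ge ct$.

Every $\mathcal G$-invariant is a sum of $\hat\chi^l$-semi-invariants with $l\in\mathbb Z/p$.

- Those with $l=0$ agree at $\theta_t$ and $\phi_t$.
- Those with $l=\pm1$ are sums of products of semi-invariants of the factors. By Lemma 9(c), their monomials have degree at least $k_0$, and their values at both points are $O(t^{\kappa_0})$.
- The remaining ones have only monomials of degree at least $2\nu\ge\kappa_0$ in $y$.

Hence $k\ge k_0$ and $\kappa\ge\kappa_0$.

*Upper bound on $k$.* Suppose the invariants of degree at most $k_0$ agree at $\theta=(w_1,\dots,w_r,y)$ and $\phi$. Then $\phi=g\theta$ for some $g\in\widehat{\mathcal G}$.

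If some $y_j$ or $\tau(w_i)$ vanishes, then $\hat\chi$ maps the stabilizer of $\theta$ onto $U_p$, by Lemma 9(a). We may then take $g\in\mathcal G$. Otherwise, Lemma 9(b) provides a $\hat\chi$-semi-invariant
$$F=\prod_jy_j\prod_iF_{l_i}(w_i), \tag{5.1}$$
with all $l_i\in\{0,1\}$, that is nonzero at $\theta$. It has degree $k_0$, so $F(\phi)=F(\theta)$. This forces $\hat\chi(g)=1$.

*Upper bound on $\kappa$.* Suppose $\delta=o(\rho^{\kappa_0})$ along a sequence of pairs in the unit ball. Proposition 8, applied to $\widehat{\mathcal G}$, gives elements $g\in\widehat{\mathcal G}$ with
$$\|\phi-g\theta\|\le C\delta^{1/|\mathcal K|}=o(\rho^{p+5}).$$
In particular, $\hat\chi(g)\ne1$ eventually. If $\hat\chi(h)=\hat\chi(g)$, then $gh^{-1}\in\mathcal G$, so
$$\rho\le\|\phi-g\theta\|+\|h\theta-\theta\|.$$
Every such $h$ therefore moves $\theta$ by at least $\rho/2$. Taking $h$ in a single factor and using Lemma 9(a), we obtain $|y_j|\ge c\rho$ and $\tau(w_i)\ge c\rho$ for all $i,j$.

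Using Lemma 9(b), choose $F$ as in (5.1), now with $l_i\in\{0,1,2\}$, such that $|F_{l_i}(w_i)|\ge c\rho^e$. Since $e<p+5$, each factor of $F$ changes by a relative amount $o(1)$ between $g\theta$ and $\phi$. Thus $F(\phi)=(\hat\chi(g)+o(1))F(\theta)$, and
$$C\delta\ge|F(\phi)-F(\theta)|\ge c\rho^{\kappa_0}.$$
This is a contradiction, so $\kappa=\kappa_0=k+r(2-1/q)$.

Finally, $\kappa\equiv-r/q\pmod1$. By Dirichlet's theorem, $q$ can be made divisible by any given integer. Varying $r$ then gives every rational fractional part. ∎

## Appendix A. Information geometry at every noise level

Throughout this appendix $\sigma=1$.

### A.1 Bounded signals

The first lemma allows a projection. In that case, define $T_m(\theta)=\mathbb E(\Pi G\theta)^{\otimes m}$. By Hilbert's basis theorem, the ideal $I\subset\mathbb R[\theta,\phi]$ generated by the entries of all the $\Delta_m$ is generated by those with $m\le b$, for some $b$. Define $\delta$ using these orders. Without projection we may take $b=\beta$.

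**Lemma A.1.** *For $\|\theta\|,\|\phi\|\le R$, with constants depending on $\mathcal G$, $\Pi$ and $R$,*
$$|f_\theta(y)-f_\phi(y)|\le C\delta\,e^{C\|y\|}\mathsf g(y), \tag{A.1}$$
$$c\,\delta^2\le d^2\le D\le C\delta^2. \tag{A.2}$$
*Within this set of signals, the densities in a $\delta$-ball of radius $\varepsilon$ lie in one bracket of size at most $C\varepsilon$. Those in a Hellinger ball of radius $\eta\ge\varepsilon$ are covered by $(C\eta/\varepsilon)^C$ brackets of size at most $\varepsilon$.*

*Proof.* We first show that
$$\|\Delta_m\|\le C^m\delta\qquad(m\ge1). \tag{A.3}$$
Fix a homogeneous Gröbner basis $Q_1,\dots,Q_s$ of $I$. Some positive weight vector $w$ makes the leading monomial of each $Q_i$ strictly heavier than its other monomials [Stu96, Proposition 1.11]. Give polynomials the weighted $\ell_1$ norm with $\|x^\alpha\|_*=\Lambda^{w\cdot\alpha}$. For large $\Lambda$, the leading term of each $Q_i$ has at least twice the norm of the rest.

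Each step of the division algorithm then replaces a term by terms with at most half its norm. Hence every homogeneous $P\in I$ can be written as $\sum_iP_iQ_i$, with $\deg P_i\le\deg P$ and $\sum_i\|P_i\|_*\le C\|P\|_*$. The tensor $\Delta_m$ has at most $C^m$ entries, each with $\|\cdot\|_*\le C^m$, and $|Q_i|\le C\delta$ on the ball. This proves (A.3).

The Hermite tensors $\mathrm{He}_m(y)=\mathbb E(y+i\xi)^{\otimes m}$ satisfy
$$\frac{f_\theta(y)}{\mathsf g(y)}=\sum_{m\ge0}\frac{\langle T_m(\theta),\mathrm{He}_m(y)\rangle}{m!},\qquad\|\mathrm{He}_m(y)\|\le\mathbb E(\|y\|+\|\xi\|)^m.$$
Together with (A.3), these give (A.1). Since $f_\phi\ge ce^{-C\|y\|}\mathsf g$, we obtain
$$D\le\int\frac{(f_\theta-f_\phi)^2}{f_\phi}\le C\delta^2.$$

For any vector-valued statistic $\Phi$, the Cauchy–Schwarz inequality gives
$$\|\mathbb E_\theta\Phi-\mathbb E_\phi\Phi\|^2\le2d^2\big(\mathbb E_\theta\|\Phi\|^2+\mathbb E_\phi\|\Phi\|^2\big). \tag{A.4}$$
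Taking $\Phi=(\mathrm{He}_m)_{m\le b}$, whose mean is $(T_m)_{m\le b}$, completes (A.2).

By (A.1), a $\delta$-ball of radius $\varepsilon$ around $\theta$ lies in the bracket with endpoints $(f_\theta\pm C\varepsilon e^{C\|y\|}\mathsf g)_+$. Its squared size is at most $\int(\overline f-\underline f)^2/f_\theta\le C\varepsilon^2$. Finally, $\delta$ is a Euclidean distance in a fixed finite dimension. The covering bound follows from (A.2) and a volume estimate. ∎

### A.2 Proof of Proposition 6

Suppose the proposition fails for some $R$. Choose $\theta_j$ at which it fails with $A=j$. We will find a subsequence along which one constant works.

**Reduction to a subgroup.** Apply Lemma B.2. Along a subsequence, there are a closed subgroup $\mathcal H$ and vectors $v_j$ with stabilizer $\mathcal H$ such that $\rho(\theta_j,v_j)$ is bounded and
$$\|gv_j-v_j\|\ge s_j\operatorname{dist}(g,\mathcal H),\qquad s_j\to\infty. \tag{A.5}$$
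Write $N_j=N_{v_j}$, and let $P_j$ be the orthogonal projection onto it. The subrepresentations of $\mathcal H$ in $\mathbb R^L$ fall into finitely many isomorphism classes, so we may assume that the $N_j$ are all isomorphic.

By Lemma B.1(a), every orbit within distance $R$ of $\theta_j$ contains a point $v_j+u$ with $u\in N_j$ and $\|u\|\le R'$, where $R'$ is independent of $j$. Below, $u$ and $u'$ range over these bounded sets.

Let $q_u$ be the density of $Hu+\xi$ on $\mathbb R^L$, with $H$ Haar distributed on $\mathcal H$. Let $b$ and $\delta_{\mathcal H}$ be the Noether number and moment distance of this model. Since $\mathcal H$ fixes $v_j$,
$$f_{v_j+u}(y)=\mathbb E\,q_u(G^{-1}y-v_j). \tag{A.6}$$
This averaging cannot increase divergences or sizes of brackets, by joint convexity. By Lemma A.1 for $\mathcal H$, we get $D(v_j+u\,\|\,v_j+u')\le C\delta_{\mathcal H}(u,u')^2$. Likewise, each $\delta_{\mathcal H}$-ball of radius $\varepsilon$ yields one bracket of size at most $C\varepsilon$.

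**The reverse inequality.** We claim that for all large $j$,
$$\delta_{\mathcal H}(u,u')\le C\,d(v_j+u,v_j+u'). \tag{A.7}$$

Let $y^*$ be the point of $\mathcal Gy$ nearest to $v_j$, with ties broken lexicographically. Set $a_j(y)=y^*-v_j$. This is a measurable function of the orbit of $y$, it takes values in $N_j$, and $\|a_j(v_j+z)\|\le\|z\|$.

Fix $z$, and write $(v_j+z)^*=g(v_j+z)$. Then $\|gv_j-v_j\|\le2\|z\|$. By (A.5), we can write $g=he^X$, with $h\in\mathcal H$ and $X\to0$ in the Lie algebra of $\mathcal G$. The vector
$$(e^X-I)v_j=\big(I+O(\|X\|)\big)Xv_j$$
is bounded, so it equals $Xv_j+o(1)$. Therefore
$$h^{-1}a_j(v_j+z)=z+Xv_j+o(1).$$
The left side lies in $N_j$, and $Xv_j$ is orthogonal to $N_j$. Applying $P_j$ gives
$$h^{-1}a_j(v_j+z)=P_jz+o(1). \tag{A.8}$$

Let $\Psi_j(x)=(\mathbb E\,\mathrm{He}_m(Hx))_{m\le b}$, formed with the Hermite tensors of the Euclidean space $N_j$. These polynomial maps are $\mathcal H$-invariant and have uniformly bounded coefficients. Moreover,
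$$\int\Psi_j(P_jz)q_u(z)\,dz=\big(\mathbb E(Hu)^{\otimes m}\big)_{m\le b}.$$
The statistic $\Phi_j=\Psi_j\circ a_j$ is $\mathcal G$-invariant. By (A.6), its mean under $v_j+u$ is $\int\Phi_j(v_j+z)q_u(z)\,dz$, and its second moment is uniformly bounded.

Apply (A.1) to $q_u-q_{u'}$. The difference between the two means of $\Phi_j$ equals the difference between the $\mathcal H$-moments of $u$ and $u'$, up to an error at most
$$C\delta_{\mathcal H}(u,u')\int\big\|\Phi_j(v_j+z)-\Psi_j(P_jz)\big\|\,e^{C\|z\|}\mathsf g(z)\,dz.$$
The norm in the integrand is at most $C(1+\|z\|)^b$, and it tends to zero pointwise by (A.8). By dominated convergence, the error is eventually at most $\delta_{\mathcal H}/2$, uniformly in $u,u'$. Now (A.4) proves (A.7).

**Conclusion.** We have shown that $d^2\asymp D\asymp\delta_{\mathcal H}^2$, uniformly for large $j$. Since $\kappa_{v_j}\le\kappa$ by Lemma B.1 and the slices are isomorphic,
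$$\rho(v_j+u,v_j+u')^\kappa\le\min_{h\in\mathcal H}\|u-hu'\|^\kappa\le C\delta_{\mathcal H}(u,u').$$
This gives (a). By (A.7), a Hellinger ball of radius $\eta$ lies in a $\delta_{\mathcal H}$-ball of radius $C\eta$. A volume estimate and the brackets above give (b). The constants do not depend on $j$, which is the desired contradiction. ∎

## Appendix B. Supplemental materials

Distances between group elements are measured in the operator norm on $\mathbb R^L$, even when a subgroup is acting on a subspace.

**Lemma B.1.** *Fix $v$ with stabilizer $\mathcal H$, and write $\rho_v,\delta_v$ for the distances in the slice representation. In (b) and (c), $u,u'\in N_v$ are sufficiently small, and constants may depend on $v$.*

*(a) A point of any orbit that is nearest to $v$ lies in $v+N_v$.*

*(b) For every $g\in\mathcal G$ there is $h\in\mathcal H$ with*
$$\|g(v+u)-(v+u')\|\ge c\big(\|g-h\|+\|hu-u'\|\big).$$

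*(c) $\rho(v+u,v+u')\asymp\rho_v(u,u')$ and $\delta(v+u,v+u')\asymp\delta_v(u,u')$.*

*(d) $\beta_v\le\beta$ and $\kappa_v\le\kappa$.*

*Proof.* (a) At a nearest point $y$, we have $\langle Xy,y-v\rangle=0$ for all $X$ in the Lie algebra. Since $X$ is skew-symmetric, $\langle Xv,y-v\rangle=0$.

(b) Let $X$ range over a complement of the Lie algebra of $\mathcal H$. The map $(X,u)\mapsto e^X(v+u)$ has invertible differential at the origin, so it is locally bi-Lipschitz. This proves the claim for $g=e^Xh$ near $\mathcal H$. For all other $g$, the left side is bounded below by a positive constant.

(c) The first comparison follows from (b). Write $T=(T_m)_{m\le\beta}$. The entries of $T(v+u)$ are $\mathcal H$-invariant polynomials in $u$, so $\delta\le C\delta_v$.

Conversely, let $P$ be a homogeneous $\mathcal H$-invariant polynomial on $N_v$. By the slice theorem [Bre72] and an invariant cutoff, the germ of $v+u\mapsto P(u)$ extends to a smooth $\mathcal G$-invariant function. Schwarz's theorem [Sch75] states that every smooth invariant of a compact group is a smooth function of generators of the invariant ring. Hence
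$$P(u)=F(T(v+u))$$
near zero, for some smooth $F$. Since $F$ is locally Lipschitz, $\delta_v\le C\delta$.

(d) Taylor expansion of the last identity expresses $P$ as a polynomial in the homogeneous components of $T(v+u)$. These have degree at most $\beta$, so $\beta_v\le\beta$. Finally, (c) gives $\rho_v^\kappa\le C\delta_v$ near zero, so $\kappa_v\le\kappa$. ∎

**Lemma B.2.** *Every sequence $\theta_j$ has a subsequence for which there are a closed subgroup $\mathcal H$, vectors $v_j$ fixed by $\mathcal H$, and positive numbers $s_j\to\infty$, such that $\rho(\theta_j,v_j)$ is bounded and*
$$\|gv_j-v_j\|\ge s_j\operatorname{dist}(g,\mathcal H)\qquad\text{for all }g\in\mathcal G.$$

*Proof.* We use induction over closed subgroups. The component of $\theta_j$ fixed by $\mathcal G$ can be added to $v_j$ at the end, so assume that it is zero. If a subsequence is bounded, take $\mathcal H=\mathcal G$ and $v_j=0$.

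Otherwise, along a subsequence, $t_j=\|\theta_j\|\to\infty$ and $\theta_j/t_j\to w$. The stabilizer $\mathcal K$ of $w$ is a proper subgroup. By Lemma B.1(a), we may move $\theta_j$ within its orbit so that
$$\theta_j=t_jw+u_j,\qquad u_j\in N_w,\qquad\|u_j\|=o(t_j).$$
The induction hypothesis, applied to $\mathcal K$ acting on $N_w$ and to the sequence $u_j$, gives $\mathcal H\subset\mathcal K$, vectors $v_j'$ and numbers $s_j'$.

Set $v_j=t_jw+v_j'$. Then $\mathcal H$ fixes $v_j$, the distance $\rho(\theta_j,v_j)$ is bounded, and $v_j'/t_j\to0$. Apply Lemma B.1(b) at $w$ with $u=u'=v_j'/t_j$. For each $g$ there is $h\in\mathcal K$ with
$$\|gv_j-v_j\|\ge c\big(t_j\|g-h\|+\|hv_j'-v_j'\|\big)\ge c\min(t_j,s_j')\operatorname{dist}(g,\mathcal H).$$
This completes the induction. ∎
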